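# Weighted sums and their effective sample size

Claude

*Autonomous unpublished manuscript*

## 1 Comparison with unweighted sums

Kish [14] attached to a vector $b=(b_1,\dots,b_n)$ of nonnegative weights the effective sample size
$$\nu(b)=\frac{\|b\|_1^2}{\|b\|_2^2},$$
which is the size of the unweighted sample whose mean has the variance of the weighted mean. The same ratio turns up in the book of Bercu, Delyon and Rio [6]. Let $Z,Z_1,Z_2,\dots$ be independent, identically distributed and centered, with log-Laplace transform $\ell$, and set
$$S(b)=b_1Z_1+\cdots+b_nZ_n,\qquad T_N=Z_1+\cdots+Z_N.$$
Theorem 2.51 of [6], which extends an argument of Rio [18], shows that if $\ell'$ is concave on $[0,\infty[$, then for any positive $x$,
$$\mathbb P\big(S(b)\geqslant \|b\|_1x\big)\leqslant\exp\big(-\nu(b)\,\ell^*(x)\big),\tag{1.1}$$
where $\ell^*$ is the Legendre-Fenchel transform of $\ell$. The right-hand side is the Chernoff bound for the plain mean of $\nu(b)$ observations. Their Theorem 2.57 on Gamma variables has the same feature.

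These results compare two upper bounds. We ask whether the distributions themselves can be compared. *Is a weighted mean really as concentrated as the plain mean of $\nu(b)$ observations?*

In this section we give a positive answer, with the exact extremal weights, for a class containing most of the usual distributions. Tail probabilities are then compared within the factor $2e^3/9$. Section 2 extends the bounded case to martingales. In Section 3 we compare the tails of Gamma sums with the factor one. Section 4 shows that the concavity of $\ell'$ alone is not enough, and in what sense our assumptions are necessary.

### 1.1 Main inequalities

We write $X\preceq Y$ when $\mathbb E[(X-t)_+^3]\leqslant\mathbb E[(Y-t)_+^3]$ for any real $t$. Integrating in $t$ gives the same inequality for $(x-t)_+^p$ with $p\geqslant3$ and for $e^{\lambda x}$ with $\lambda>0$. By a theorem of Pinelis, see Theorem 1.2 and Remark 1.3 in [16], $X\preceq Y$ also implies, for any real $x$,
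$$\mathbb P(X\geqslant x)\leqslant\frac{2e^3}{9}\,\mathbb P^\circ(Y\geqslant x),\tag{1.2}$$
where $x\mapsto\mathbb P^\circ(Y\geqslant x)$ is the least log-concave majorant of the tail of $Y$.

**Definition 1.1.** A distribution with a finite third absolute moment belongs to $\mathscr U$ if it is carried by two points, or if it is carried by an open interval on which it has a density $e^{-V}$, with $V$ of class $C^2$ and $V''$ U-shaped. This last condition means that $V''$ is nonincreasing to the left of some $z_0\in[-\infty,\infty]$ and nondecreasing to its right.

Weights are always nonnegative, and zero weights may be added or removed. Call a vector *flat* if it consists of $m\geqslant1$ entries equal to some $c>0$, followed by one entry $rc$ with $0\leqslant r<1$. Its effective size $(m+r)^2/(m+r^2)$ increases from $m$ to $m+1$ with $r$. Hence, for positive $B$ and $Q$, there is exactly one flat vector $b^*(B,Q)$ with sum $B$ and sum of squares $\min(Q,B^2)$. We set $b^*(B,Q)=0$ if $BQ=0$, and $b^*=b^*(\|b\|_1,\|b\|_2^2)$.

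**Theorem 1.2.** *Assume that the distribution of $Z$ belongs to $\mathscr U$ and that $\mathbb E[Z^3]\leqslant0$.*

*1) Let $a$ and $b$ be weight vectors such that $\|a\|_1=\|b\|_1$, $\|a\|_2=\|b\|_2$ and, for any $s\geqslant0$,*
$$\sum_{k=1}^n(a_k-s)_+^2\leqslant\sum_{k=1}^n(b_k-s)_+^2.\tag{1.3}$$
*Then $S(b)\preceq S(a)$.*

*2) If $\|b\|_1\leqslant B$ and $\|b\|_2^2\leqslant Q$, then*
$$S(b)\preceq S\big(b^*(B,Q)\big).\tag{1.4}$$

*3) In particular, if $\|b\|_1\leqslant cN$ and $\|b\|_2^2\leqslant c^2N$ for some $c>0$ and some positive integer $N$, then $S(b)\preceq cT_N$ and, for any real $x$,*
$$\mathbb P\big(S(b)\geqslant cx\big)\leqslant\frac{2e^3}{9}\,\mathbb P^\circ(T_N\geqslant x).\tag{1.5}$$

*Remark 1.3.* The choices $c=\|b\|_1/N$ and $c=\|b\|_2/\sqrt N$ give
$$\frac{S(b)}{\|b\|_1}\preceq\frac{T_N}{N}\quad\text{if }N\leqslant\nu(b),\qquad\qquad\frac{S(b)}{\|b\|_2}\preceq\frac{T_N}{\sqrt N}\quad\text{if }N\geqslant\nu(b).\tag{1.6}$$
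The first relation answers our question. In (1.5), $\mathbb P^\circ$ equals $\mathbb P$ everywhere if $Z$ has a log-concave density, and at the values of $T_N$ if $Z$ takes two values. Since equal weights are allowed, the bound is then optimal up to the factor $2e^3/9<4.47$.

*Remark 1.4.* The class $\mathscr U$ is invariant under affine maps, including $z\mapsto-z$. For each of its members, the theorem therefore covers the tail opposite to the skewness, and both tails if the skewness is zero. The sign of $V'''$ shows that $\mathscr U$ contains the uniform, truncated normal, Gamma, Weibull and lognormal distributions. It also contains the Pareto distributions with three moments, the Beta distributions with one parameter at least $1$, and the densities proportional to $\exp(-|z|^q)$ with $q\geqslant2$. Its symmetric members are essentially the measures for which Ellis, Monroe and Newman [11] proved the Griffiths-Hurst-Sherman inequality, of which the concavity of $\ell'$ is the one-site case.

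*Remark 1.5.* With $N=n$, the second relation in (1.6) goes back to Whittle [20] and Eaton [10] for random signs. For negatively skewed two-point distributions it is contained in Theorem 2.2 of Pinelis [16]. Related comparisons for symmetric densities, at fixed $\|b\|_2$, may be found in [1] and [15]. Theorem 1.2 replaces $n$ by $\lceil\nu(b)\rceil$, which may remain bounded as $n$ grows. This is stronger, because $T_N/\sqrt N$ increases with $N$ for the order $\preceq$, by (1.6).

*Remark 1.6.* If $\mathbb E[Z^3]=0$, we obtain the sharp Khintchine type inequality $\mathbb E[|S(b)|^p]\leqslant\mathbb E[|S(b^*)|^p]$ for $p\geqslant3$. For random signs and $p\geqslant5$, Barański, Murawski, Nayar and Oleszkiewicz [3] solved the extremal problem in which $\|b\|_2$ and $\|b\|_4$ are prescribed, also by moving three weights at a time. In their problem the flat vector is the minimizer.

### 1.2 Rotation of three weights

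To keep both norms fixed, we rotate three weights around the axis $(1,1,1)$. For $w\in\mathbb R^3$, let
$$Rw=(w_3-w_2,\ w_1-w_3,\ w_2-w_1),\qquad\Delta(w)=(w_2-w_1)(w_3-w_1)(w_3-w_2).$$
The matrix $R$ is antisymmetric, the entries of $Rw$ add up to zero, and $\sum_i w_i^2(Rw)_i=\Delta(w)$. The core of the proof is the following estimate.

**Lemma 1.7.** *Let $\mathbf Z=(Z_1,Z_2,Z_3)$ have independent coordinates with a common distribution in $\mathscr U$, not necessarily centered, whose third central moment is $\kappa$. If $0\leqslant w_1<w_2<w_3$, then for any real $t$,*
$$\mathbb E\big[(\langle w,\mathbf Z\rangle-t)_+^2\,\langle Rw,\mathbf Z\rangle\big]\leqslant\Delta(w)\max(\kappa,0).\tag{1.7}$$

We shall use Preston's inequality [17], see also Karlin and Rinott [13]. If two probability densities on $\mathbb R^d$ satisfy $f_1(x)f_2(x')\leqslant f_1(x\wedge x')f_2(x\vee x')$ for all $x,x'$, then $\int hf_1\leqslant\int hf_2$ for any bounded nondecreasing $h$. Here $\mathbb R^d$ is ordered coordinatewise.

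Suppose now that a nonnegative function $\rho$ satisfies
$$\rho(x)\rho(x')\leqslant\rho(x\wedge x')\rho(x\vee x').\tag{1.8}$$
Fix some of the coordinates, and average a bounded nondecreasing function over the others with weight $\rho$. Preston's inequality, applied to two normalized sections of $\rho$, shows that this average is nondecreasing in the fixed coordinates. Monotonicity is only needed on $\{\rho>0\}$, from which it can be extended to $\mathbb R^d$.

*Proof.* Assume first that the density $e^{-V}$ is positive on $\mathbb R$, and that $V$ coincides with a polynomial near $+\infty$ and with a polynomial near $-\infty$. All the integrals below then converge absolutely. Let $\mathbf f$ be the density of $\mathbf Z$, and
$$D(\phi)=\mathbb E\big[\phi'(\langle w,\mathbf Z\rangle)\langle Rw,\mathbf Z\rangle\big].$$
We have $\langle Rw,z\rangle=-\langle w,Rz\rangle$, and the vector field $Rz$ has zero divergence. An integration by parts gives
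$$D(\phi)=-\int_{\mathbb R^3}\phi(\langle w,z\rangle)W(z)\mathbf f(z)\,dz\qquad\text{where}\qquad W(z)=\sum_{i=1}^3(Rz)_iV'(z_i).$$
Since $W$ is alternating and $\mathbf f$ is symmetric,
$$D(\phi)=-\int_{z_1<z_2<z_3}A_\phi(z)W(z)\mathbf f(z)\,dz,\qquad A_\phi(z)=\sum_{\pi}\operatorname{sgn}(\pi)\,\phi\Big(\sum_{i=1}^3w_iz_{\pi(i)}\Big),\tag{1.9}$$
where $\pi$ runs over the permutations of $\{1,2,3\}$.

Both factors can be written as integrals over interlacing arrays. Let
$$\Omega=\big\{(z,y,u)\in\mathbb R^3\times\mathbb R^2\times\mathbb R:\ z_1<y_1<z_2<y_2<z_3,\ \ y_1<u<y_2\big\}.$$
Its section $\Omega(z)$ has volume $\Delta(z)/2$. Direct integration yields
$$W(z)=\int_{z_1}^{z_2}\!\!\int_{z_2}^{z_3}\big(V''(y_2)-V''(y_1)\big)\,dy_2\,dy_1=\int_{\Omega(z)}dy\,dV''(u).\tag{1.10}$$
Moreover, with $L=w_1(z_1+z_2+z_3)+(w_2-w_1)(y_1+y_2)+(w_3-w_2)u$,
$$A_\phi(z)=\Delta(w)\int_{\Omega(z)}\phi'''(L)\,dy\,du.\tag{1.11}$$
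This is the classical Gelfand-Tsetlin form of the Harish-Chandra formula, see [4], and it can be checked directly. For $\phi(x)=e^{\lambda x}$, the left-hand side is $\det(e^{\lambda w_iz_j})$. Factor $e^{\lambda w_1z_j}$ out of column $j$, subtract consecutive columns, and write the differences as integrals in $y_1$ and $y_2$. The same operations on the remaining determinant of order two give (1.11). Expanding in $\lambda$ proves it for polynomials. It extends to $\phi_t(x)=(x-t)_+^3/3$, because on a compact interval $\phi_t'''=2\cdot\mathbf 1_{\{x>t\}}$ is a bounded pointwise limit of polynomials.

Consequently $A_{\phi_t}(z)=\Delta(w)\Delta(z)g(z)$, where $g(z)$ is the average of $\mathbf 1_{\{L>t\}}$ over $\Omega(z)$. Define
$$\rho(z,y,u)=\Delta(z)\mathbf f(z)\mathbf 1_\Omega(z,y,u),\qquad q(u)=\int\rho\,dz\,dy,\qquad h(u)=\frac1{q(u)}\int g\rho\,dz\,dy.$$
Then (1.9) and (1.10) become
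$$D(\phi_t)=-\Delta(w)\int_{\mathbb R} h(u)q(u)\,dV''(u).\tag{1.12}$$
The same calculation applies to $\phi(x)=x^3/3$, with $g=h=1$. As $Rw$ is orthogonal to $w$ and to $(1,1,1)$, expanding the expectation gives $D(\phi)=\kappa\Delta(w)$ in that case. Therefore
$$\kappa=-\int_{\mathbb R} q(u)\,dV''(u).\tag{1.13}$$

We claim that $h$ is nondecreasing. The set $\Omega$ is stable under $\wedge$ and $\vee$, so that $\mathbf 1_\Omega$ satisfies (1.8). The coefficients of $L$ are nonnegative. Hence $g$ is nondecreasing. The function $\rho$ also satisfies (1.8), since $\mathbf f$ is a product and $\log\Delta(z)$ is a sum of concave functions of the differences $z_j-z_i$. Averaging $g$ with weight $\rho$ proves the claim.

Let $\gamma=h(z_0)\in[0,1]$, understood as a limit if $z_0$ is infinite. As $V''$ is U-shaped, the measure $(h(u)-\gamma)\,dV''(u)$ is nonnegative. It follows from (1.12) and (1.13) that $D(\phi_t)\leqslant\gamma\kappa\Delta(w)$, which implies (1.7).

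It remains to remove the extra assumption on $V$. Both sides of (1.7) are continuous under weak convergence with uniformly integrable third moments. A distribution on two points $\alpha,\beta$ is such a limit, as $K\to\infty$, of the densities proportional to
$$\exp\big(-K(z-\alpha)^2(z-\beta)^2-\theta z\big)$$
for a suitable $\theta$. A general density in $\mathscr U$ is the limit of its normalized restrictions to compact subintervals $[\alpha,\beta]$. To reach such a restriction, extend $V$ from $[\alpha,\beta]$ to a $C^2$ function whose second derivative is $V''(\alpha)+K(\alpha-z)$ for $z<\alpha$ and $V''(\beta)+K(z-\beta)$ for $z>\beta$. Then normalize and let $K\to\infty$. In both constructions the second derivatives are U-shaped, so the case already treated applies. $\square$

### 1.3 From three weights to $n$ weights

Condition (1.3) is a third-order version of majorization. Brady [8, Sections 5 and 6] described its extremal vectors and showed that it is generated by moves of three coordinates. We adapt his arguments to nonnegative weights.

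**Proof of Theorem 1.2.** Fix a real $t$ and let $F(x)=\mathbb E[(S(x)-t)_+^3]$. This function is symmetric, convex and of class $C^1$. For a weight vector $x$, set
$$H_x(s)=\sum_{k=1}^n(x_k-s)_+^2-\sum_{k=1}^n(a_k-s)_+^2,\qquad J_x(s)=\#\{k:x_k>s\}-\#\{k:a_k>s\}.$$
The function $H_x$ is $C^1$ and piecewise quadratic, with right second derivative $2J_x$. It vanishes for large $s$, and also for $s\leqslant0$ when $x$ has the same two norms as $a$.

We begin with 1). Let $\mathscr K$ be the set of $x\in[0,\infty[^n$ having the same two norms as $a$, such that $H_x\geqslant0$ and $F(x)\geqslant F(b)$. It is compact and contains $b$. Choose $x\in\mathscr K$ minimizing $\sum x_k^3$. If $H_x=0$, then $x$ is a rearrangement of $a$, and $F(a)\geqslant F(b)$ as required.

Otherwise, let $]\alpha,\beta[$ be the rightmost component of $\{H_x>0\}$, so that $\alpha\geqslant0$. Both $H_x$ and $H_x'$ vanish at its endpoints. Hence $J_x\geqslant1$ just after $\alpha$ and just before $\beta$, while $J_x\leqslant-1$ somewhere in between. In addition, $J_x=0$ on $[\beta,\infty[$. Each unit of downward jump of $J_x$ requires a coordinate of $x$. Thus $x$ has three coordinates such that
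$$\alpha<w_1\leqslant w_2<w_3=\beta.$$
Replace them by $w(\tau)=e^{-\tau R}w$ and call $x(\tau)$ the new vector. Its two norms are unchanged. Pick $\alpha'\in]\alpha,w_1[$, and $\beta'\in]w_2,\beta[$ such that $H_x(s)\geqslant(\beta-s)^2$ on $[\beta',\beta]$. From $w'(\tau)=-Rw(\tau)$ we get, for small $\tau>0$,
$$\alpha'<w_1(\tau)<w_2(\tau)<\beta'<w_3(\tau)<\beta.$$
For such $\tau$, the function $H_{x(\tau)}$ is nonnegative. Indeed, it equals $H_x$ outside $[\alpha',\beta]$, it is positive on $[\alpha',\beta']$ by continuity, and it is at least $H_x(s)-(\beta-s)^2$ on $[\beta',\beta]$.

Lemma 1.7, applied conditionally on the other $n-3$ variables, shows that $F(x(\tau))$ has a nonnegative derivative. Hence $x(\tau)\in\mathscr K$. But the derivative of $\sum x_k(\tau)^3$ is $-3\Delta(w(\tau))<0$, which contradicts the choice of $x$.

We turn to 2), where we may assume $0<Q\leqslant B^2$. Suppose first that $\|b\|_1=B$ and $\|b\|_2^2=Q$. We check (1.3) for $a=b^*$, whose largest entry is $a_1$. On $[0,a_1[$, the integer-valued function $J_b$ has at most one upward jump, of size one. Once negative, it therefore stays nonpositive up to $a_1$. On $[a_1,\infty[$ it is nonnegative. So $H_b$ is successively convex, concave and convex on $[0,\infty[$. It is nonnegative on the first piece because $H_b(0)=H_b'(0)=0$, on the last piece because it vanishes for large $s$, and then on the middle piece by concavity. Hence 1) applies.

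In the general case we may assume, by continuity, that $\|b\|_1<B$ and $\|b\|_2^2<Q$. Append to $b$ a large number of equal weights, so that the sum becomes $B$ while the sum of squares stays below $Q$. By Jensen's inequality, this does not decrease $F$. Place the largest entry of the new vector $b$ first, and consider
$$(1-\tau)b+\tau(B,0,\dots,0),\qquad0\leqslant\tau\leqslant1.$$
These vectors majorize $b$ in the usual sense, so $F$ is at least $F(b)$ on them. One of them has sum of squares $Q$, which brings us back to the previous case.

Finally, 3) follows from (1.4) and (1.2), since $b^*(cN,c^2N)$ consists of $N$ entries equal to $c$. $\square$

## 2 Binomial tails for martingales

Example 2.53 of [6] applies (1.1) to independent variables bounded from above. Since the extremal weights in (1.4) do not depend on $t$, we can go further and allow the weights to depend on the past. Fix $v\geqslant1$, and let $\xi,\xi_1,\xi_2,\dots$ be independent, with
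$$\mathbb P(\xi=1)=\frac v{1+v},\qquad\mathbb P(\xi=-v)=\frac1{1+v}.$$

**Theorem 2.1.** *Let $M_k=X_1+\cdots+X_k$ be a martingale for a filtration $(\mathscr F_k)$, with $M_0=0$. Assume that there are nonnegative $\mathscr F_{k-1}$-measurable variables $b_k$, a constant $c>0$ and a positive integer $N$ such that, almost surely,*
$$X_k\leqslant b_k,\qquad\mathbb E[X_k^2\,|\,\mathscr F_{k-1}]\leqslant vb_k^2,\qquad\sum_{k=1}^nb_k\leqslant cN,\qquad\sum_{k=1}^nb_k^2\leqslant c^2N.$$
*Then $M_n\preceq c(\xi_1+\cdots+\xi_N)$. Consequently, for any integer $0\leqslant j\leqslant N$,*
$$\mathbb P\big(M_n\geqslant c(N-(1+v)j)\big)\leqslant\frac{2e^3}9\sum_{i=0}^j\binom Ni\frac{v^{N-i}}{(1+v)^N}.\tag{2.1}$$

*Remark 2.2.* For deterministic $b_k$ and $N=n$, this is due to Bentkus [5, Theorem 1.3] when $v=1$, and to Pinelis [16] when $v\geqslant1$.

*Proof.* We use Theorem 1.2 with $Z=\xi$, whose third moment is $v(1-v)\leqslant0$. Fix a real $t$ and set
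$$U(x,B,Q)=\mathbb E\big[(x+S(b^*(B,Q))-t)_+^3\big].$$
Let $B_k=cN-(b_1+\cdots+b_k)$ and $Q_k=c^2N-(b_1^2+\cdots+b_k^2)$. These variables are nonnegative and $\mathscr F_{k-1}$-measurable.

By Lemma 2.23 of [6], credited there to Bentkus [5], a centered variable $X$ with $X\leqslant b$ and $\mathbb E[X^2]\leqslant vb^2$ satisfies $\mathbb E[(X-s)_+^2]\leqslant\mathbb E[(b\xi-s)_+^2]$ for any real $s$. As a function of $x$, $U$ is a mixture of the functions $(x-s)_+^2$. Hence
$$\mathbb E\big[U(M_k,B_k,Q_k)\,|\,\mathscr F_{k-1}\big]\leqslant\mathbb E_\xi\big[U(M_{k-1}+b_k\xi,B_k,Q_k)\big]\leqslant U(M_{k-1},B_{k-1},Q_{k-1}),$$
where $\mathbb E_\xi$ integrates over $\xi$ only. The second inequality is (1.4) for the vector $(b_k,b^*(B_k,Q_k))$. Iterating and using Jensen's inequality, we obtain
$$\mathbb E[(M_n-t)_+^3]\leqslant\mathbb E[U(M_n,B_n,Q_n)]\leqslant U(0,cN,c^2N),$$
which is the first assertion. Since binomial tails are log-concave sequences, (2.1) follows from (1.2). $\square$

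*Example 2.3.* Let $(\varepsilon_k)$ be martingale differences with $|\varepsilon_k|\leqslant1$, and consider the exponential moving average
$$M_n=(1-r)\sum_{k=1}^nr^{n-k}\varepsilon_k\qquad\text{where}\qquad r=\frac{N-1}{N+1}.$$
Theorem 2.1 applies with $v=1$ and $c=1/N$, whatever the value of $n$. At a level $x=1-2j/N$ bounded away from $0$ and $1$, the bound (2.1) is of order $N^{-1/2}\exp(-N\ell^*(x))$, with $\ell=\log\cosh$. Inequality (1.1) misses the factor $N^{-1/2}$. As $n\to\infty$, the bounds of Remark 2.2 become Gaussian tails of order $N^{-1/2}\exp(-Nx^2/2)$, which are exponentially larger.

## 3 Satterthwaite's approximation

Let $X_1,\dots,X_n$ be independent, where $X_k$ has the $\Gamma(a_k,b_k)$ distribution with shape $a_k$ and scale $b_k$. Let $S=X_1+\cdots+X_n$ and
$$\mu=\mathbb E[S]=\sum_{k=1}^na_kb_k,\qquad\sigma^2=\operatorname{Var}(S)=\sum_{k=1}^na_kb_k^2,\qquad\nu=\frac{\mu^2}{\sigma^2}.$$
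Satterthwaite [19] proposed to replace $S$ by a variable $G$ with the $\Gamma(\nu,\mu/\nu)$ distribution, which has the same mean and variance. The left-tail bound (2.105) of [6] is exactly the Chernoff bound for $G$. We now show that the distribution function of $G$ is itself an upper bound.

**Theorem 3.1.** *For any positive shapes and scales, and for any $x\leqslant\mu-\sigma$,*
$$\mathbb P(S\leqslant x)\leqslant\mathbb P(G\leqslant x).\tag{3.1}$$

*Remark 3.2.* One cannot replace $\mu-\sigma$ by $\mu-z\sigma$ with $0\leqslant z<1$. Take the shapes $(m,m)$ and the scales $(1,2)$, with $m$ an integer. The third cumulants of $S$ and $G$ are $18m$ and $50m/3$. By the Edgeworth expansion, the difference of the two sides of (3.1) at $\mu-z\sigma$ is equivalent, as $m\to\infty$, to a positive multiple of $(1-z^2)m^{-1/2}$.

*Remark 3.3.* If $\nu=10$ and $x=\mu/2$, the bound of [6] is $0.145$ and (3.1) gives $0.032$. Distribution functions of Gamma sums with a common mean were compared in [7] and [9], and we borrow from that literature the device of differentiating with respect to the scales. Bailly, Rapin, Swan and von Sachs [2] recently bounded the size of the error in Satterthwaite's approximation. Theorem 3.1 gives its sign in the left tail.

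The threshold $\mu-\sigma$ comes from the position of an inflection point. Below, $E,E_1,E_2,E_3$ are standard exponential variables, independent of each other and of everything else. Densities are extended by zero to the negative half-line.

**Lemma 3.4.** *Assume that $\mu>\sigma$ and let $\beta=\max_kb_k$. Then the density of $S+\beta E$ is convex on $]-\infty,\mu-\sigma]$.*

*Proof.* Let $c=\min(\beta,\sigma)$. The variable $\beta E$ is distributed as $cE$ plus an independent nonnegative variable, because
$$\frac{1+c\lambda}{1+\beta\lambda}=\frac c\beta+\frac{1-c/\beta}{1+\beta\lambda}.$$
Adding such a variable preserves convexity of the density on a left half-line. It is thus enough to treat the density $f$ of $T=S+cE$. We regard $cE$ as one more summand, with $a_0=1$ and $b_0=c$, and all sums below run from $0$ to $n$.

By the Cauchy-Schwarz inequality, the total shape $A=\sum a_k$ is at least $1+\nu>2$. For $x>0$, the convolution formula shows that $f(x)$ is $x^{A-1}$ times an entire function which is positive at $0$. Hence $f$ is $C^1$ on $\mathbb R$, $f'$ is locally absolutely continuous, and $f''>0$ just after $0$. Let $x_0$ be the first positive zero of $f''$, which exists since $f$ is integrable. Then $f'(x_0)>0$. We must prove that $x_0\geqslant\mu-\sigma$.

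Let $g_k$ be the density of $T$ plus an independent exponential variable with mean $b_k$. Taking Laplace transforms, we find
$$g_k+b_kg_k'=f,\qquad xf(x)=\sum a_kb_kg_k(x).\tag{3.2}$$
The first identity gives $g_k'=f'-b_kg_k''$ and $g_k=f-b_kf'+b_k^2g_k''$. Set $d=\mu+c-x_0$ and $p_k=a_kb_kg_k''(x_0)$. Each $p_k$ is nonnegative, since $g_k''(x_0)$ is an average of $f''$ to the left of $x_0$. Evaluating at $x_0$ the second identity in (3.2) and its first two derivatives, we obtain
$$d\,f(x_0)=(\sigma^2+c^2)f'(x_0)-\sum p_kb_k^2,\qquad d\,f'(x_0)=f(x_0)+\sum p_kb_k,\qquad2f'(x_0)=\sum p_k.$$
Eliminating $f(x_0)$ and dividing by $f'(x_0)$ leads to
$$d^2=\sigma^2+c^2+2\,\frac{\sum p_kb_k(d-b_k)}{\sum p_k}.\tag{3.3}$$

Suppose that $x_0<\mu-\sigma$, so that $d>\sigma+c\geqslant2c$. If $c=\beta$, then $b_k(d-b_k)\leqslant c(d-c)$ for every $k$, and (3.3) gives $(d-c)^2\leqslant\sigma^2$. If $c=\sigma$, then $b_k(d-b_k)\leqslant d^2/4$, and (3.3) gives $d\leqslant2\sigma$. Both conclusions contradict $d>\sigma+c$. $\square$

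**Proof of Theorem 3.1.** We may assume that $\mu>\sigma$, since otherwise both sides vanish. Suppose that three of the independent summands of $S$ have shapes $\alpha_1,\alpha_2,\alpha_3$ and scales $0<w_1\leqslant w_2<w_3$, and that all other scales are at most $w_2$. Let these three scales evolve by the linear system
$$\alpha_iw_i'(\tau)=-(Rw(\tau))_i,\qquad i=1,2,3,\tag{3.4}$$
until the first time $\tau_0$ at which $w_1=0$ or $w_2=w_3$. Call $S_\tau$ the resulting sum.

The quantities $\sum\alpha_iw_i$ and $\sum\alpha_iw_i^2$ are conserved, so $S_\tau$ has mean $\mu$ and variance $\sigma^2$. Before $\tau_0$, the scales $w_1$ and $w_3$ decrease while $w_2$ increases, and $w_3$ remains the largest scale. The two conservation laws keep $w_3-w_1$, and hence $w_2'$, bounded away from zero. Therefore $\tau_0$ is finite.

Let $\Phi_\tau(\lambda)=\mathbb E[\exp(-\lambda S_\tau)]$. For $\lambda>0$,
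$$\frac{\partial}{\partial\tau}\frac{\Phi_\tau(\lambda)}\lambda=\Phi_\tau(\lambda)\sum_{i=1}^3\frac{(Rw)_i}{1+\lambda w_i}=\Delta(w)\,\frac{\lambda^2\Phi_\tau(\lambda)}{\prod_{i=1}^3(1+\lambda w_i)}.$$
The last fraction is the Laplace transform of $f_\tau''$, where $f_\tau$ is the density of $S_\tau+\sum_iw_i(\tau)E_i$. For $\tau<\tau_0$, Fourier inversion shows that $f_s''(x)$ is bounded and continuous on $[0,\tau]\times\mathbb R$. By uniqueness of Laplace transforms,
$$\mathbb P(S_\tau\leqslant x)-\mathbb P(S\leqslant x)=\int_0^\tau\Delta(w(s))f_s''(x)\,ds.$$
Apply Lemma 3.4 to $S_s$ and add the nonnegative variable $w_1(s)E_1+w_2(s)E_2$. This shows that the integrand is nonnegative for $x\leqslant\mu-\sigma$. Letting $\tau$ tend to $\tau_0$, we get, for these $x$,
$$\mathbb P(S\leqslant x)\leqslant\mathbb P(S_{\tau_0}\leqslant x).\tag{3.5}$$

Now merge the summands with equal scales, so that $b_1<\cdots<b_n$. If $n=1$, then $S$ is distributed as $G$. If $n\geqslant3$, apply (3.5) to the scales $b_1,b_{n-1},b_n$. This lowers the number of distinct positive scales. It thus remains to treat $n=2$, in which case
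$$a_2<\nu<a_1+a_2.\tag{3.6}$$
Indeed, $\nu\geqslant\mu/b_2>a_2$, and the upper bound is the strict Cauchy-Schwarz inequality.

Split the first summand into two independent Gamma variables, and run (3.4) from $w=(b_1,b_1,b_2)$ with shapes
$$\alpha_1=a_1+a_2-\nu,\qquad\alpha_2=\nu-a_2,\qquad\alpha_3=a_2.$$
If only one of the two stopping conditions held at $\tau_0$, then $S_{\tau_0}$ would have two distinct positive scales. Either its total shape or the shape of its larger scale would be $\alpha_2+\alpha_3=\nu$, contrary to (3.6). Hence both conditions hold, $S_{\tau_0}$ is distributed as $G$, and (3.5) gives (3.1). $\square$

## 4 Complements

We finally examine the assumptions of Theorem 1.2. Condition (1.3) turns out to be necessary. So is the shape of $V''$, if the conclusion is to survive multiplication of the density by Gaussian factors. The idea of testing with such factors comes from the converse theorem of Ellis and Newman [12].

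**Theorem 4.1.** *1) Let $a$ and $b$ have the same two norms. If $S(b)\preceq S(a)$ for every distribution allowed in Theorem 1.2, then (1.3) holds.*

*2) Let $f=e^{-V}$ be a probability density on $\mathbb R$, with $V$ of class $C^3$. For $\lambda>0$ and $x\in\mathbb R$, consider the density proportional to $f(z)\exp(-\lambda(z-x)^2/2)$, and let $Z$ be the corresponding centered variable. Assume that $S(b)\preceq S(b^*)$ for all $b$ whenever $\mathbb E[Z^3]\leqslant0$. Then $V''$ is U-shaped.*

*Proof.* Take $f$ and $Z$ as in 2). Let $f_\lambda$ be the convolution of $f$ with the $\mathscr N(0,1/\lambda)$ density. Completing the square shows that $\ell(\lambda s)-\log f_\lambda(x+s)$ is a quadratic polynomial in $s$. As $\lambda\to\infty$, $f_\lambda$ and its first three derivatives converge locally uniformly to those of $f$. Thus, if $V'''(x)>0$, then for large $\lambda$,
$$\mathbb E[Z^3]=\lambda^{-3}(\log f_\lambda)'''(x)<0.$$
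Furthermore, $S(b)\preceq S(a)$ implies $\sum\ell(\lambda b_k)\leqslant\sum\ell(\lambda a_k)$. The quadratic terms cancel when $a$ and $b$ have the same length and the same two norms. If the comparison holds for all large $\lambda$, we obtain in the limit
$$\sum_{k=1}^nV(x+a_k)\leqslant\sum_{k=1}^nV(x+b_k).\tag{4.1}$$

To prove 1), take $x=0$ and, up to an additive constant, $V(z)=z^2+\mathbb E[(z-s+\varepsilon Y)_+^2]$ with $Y$ standard normal and $\varepsilon>0$. Then $V'''>0$, so the assumption applies for large $\lambda$. Letting $\varepsilon\to0$ in (4.1) gives (1.3).

To prove 2), suppose that $V''$ is not U-shaped. There are then $x$ and $s>0$ such that $V'''(x)>0>V'''(x+s)$. For small $\varepsilon>0$, the vector $b=(s+2\varepsilon,s-\varepsilon,s-\varepsilon)$ has $b^*=(s+\varepsilon,s+\varepsilon,s-2\varepsilon)$. With $a=b^*$, inequality (4.1) reads $2V'''(x+s)\varepsilon^3+o(\varepsilon^3)\geqslant0$, a contradiction. $\square$

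In the two examples below, $b=(4,1,1)$, so that $\nu(b)=2$ and $b^*=(3,3,0)$.

*Example 4.2.* The assumption of (1.1) does not suffice for (1.4). Let $Z$ take the values $-1,0,1$ with probabilities $1/6,2/3,1/6$. Then $\ell'$ is concave on $[0,\infty[$, since
$$\ell'''(t)=\frac{2(1-\cosh t)\sinh t}{(2+\cosh t)^3}.$$
The third and fourth cumulants of $Z$ vanish, so $S(b)$ and $S(b^*)$ share their first four moments. Consequently, the continuous function
$$t\mapsto\mathbb E[(S(b^*)-t)_+^3]-\mathbb E[(S(b)-t)_+^3]$$
vanishes outside $[-6,6]$ and has integral zero. It is not identically zero, because the two distributions differ. It therefore takes negative values.

*Example 4.3.* The sign condition and the exponent in Theorem 1.2 are also needed. Letting $t\to-\infty$ in $S(b)\preceq S(b^*)$ gives $66\,\mathbb E[Z^3]\leqslant54\,\mathbb E[Z^3]$, that is, $\mathbb E[Z^3]\leqslant0$.

Next, let $Z$ be a random sign. The first three moments of $S(b)$ and $S(b^*)$ agree, and their fourth moments are $456$ and $648$. For $2<p<3$, as $t\to-\infty$,
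$$\mathbb E[(S(b^*)-t)_+^p]-\mathbb E[(S(b)-t)_+^p]\sim192\binom p4|t|^{p-4}<0.$$
A comparison for one exponent implies the comparison for all larger ones. Hence the exponent $3$ cannot be replaced by any smaller positive number.
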